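# Typical hard cases hide worst cases: large deviations for the Standard Quadratic Optimization Problem with lighter-than-Gaussian random data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Standard Quadratic Optimization Problem (StQP) asks for the maximum of a quadratic form on the standard simplex. In the worst case an instance of order $n$ has $\gamma^{n-o(n)}$ strict local solutions, where $\gamma\in[1.4933,2]$ is an unknown constant. Random instances have far fewer. We determine how rare the instances with many solutions are, and what they typically look like.

Let the entries of the symmetric matrix be i.i.d. Assume that their density is continuous on a compact interval and zero outside it (then put $\beta=\infty$), or that it decays like $\exp(-|t|^\beta)$ with $\beta>2$. Let $m$ grow faster than every power of $\log n$, with $\limsup m/n<1$. We prove that the probability of at least $\gamma^m$ strict local solutions is
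$$\exp\Big(-\big(\tfrac14-\tfrac1{2\beta}+o(1)\big)\,m^2\log m\Big).$$
Conditioned on this event, with high probability the instance contains a principal submatrix of order $(1+o(1))m$ which attains the worst-case growth rate. Every strict local solution has all but $o(m)$ of its support there, and almost all of them have between $0.33m$ and $0.62m$ positive coordinates. We do not determine $\gamma$, and Gaussian data are not covered.

**Keywords** Local Solutions; Quadratic Optimization; Evolutionary Stability; Random Matrices; Large Deviations

## 1 Introduction

### 1.1 Background and motivation

For a symmetric $n\times n$ matrix $A=(a_{ij})$, the *Standard Quadratic Optimization Problem (StQP)* is
$$\max_{x\in\Delta^n}x^\top Ax,\qquad \Delta^n=\Big\{x\in\mathbb R^n: x\ge0,\ \sum_i x_i=1\Big\}.\tag{1}$$
Its strict local solutions are the evolutionarily stable strategies (ESSs) of the partnership game with payoff matrix $A$. They are also the stable equilibria of one-locus selection with fitness matrix $A$.

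Bomze, Schachinger and Ullrich [3] use the number of these solutions as a measure of hardness, and we use the word *hard* in this sense. They pursue two questions:

*How many strict local solutions can an instance have?*

*What does a random instance look like, given that it has many?*

For the first question they construct record instances. For the second they observe that naive sampling practically never produces a hard instance, and they report experiments on special families of cyclically symmetric matrices.

We answer the second question asymptotically for uniformly distributed entries, and for other distributions with tails lighter than Gaussian. The answer ties it to the first. Even if we ask for only $1.01^n$ solutions, a random instance typically provides them through a small block of variables with the largest possible growth rate.

### 1.2 Basic definitions and notation

We write $[1:n]=\{1,\dots,n\}$ and $\mathcal S^n$ for the set of symmetric matrices of order $n$. The all-ones vector and matrix are $\mathbf 1$ and $E$, the unit vectors are $e_i$, and $A_V$ is the principal submatrix with index set $V$. Norms without a subscript are Euclidean or spectral. Logarithms are natural.

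Let $ESS(A)$ be the set of strict local maximizers of (1), called *solutions* for short. The support of $x$ is $I(x)=\{i:x_i>0\}$. Put
$$\operatorname{pattern}(A)=\{I(x):x\in ESS(A)\},\qquad U_n=\max_{A\in\mathcal S^n}|ESS(A)|.$$
We rely on the following result of Broom, Cannings and Vickers [5, Thm. 2]; see also [3, Thm. 14].

**Theorem 1.** *The limit $\gamma=\lim_{n\to\infty}U_n^{1/n}$ exists, and $U_n\le\gamma^n$ for all $n$.*

Three elementary properties will be used throughout.

* **(P1)** Distinct solutions have distinct supports. Otherwise the objective, restricted to the line through them, would be a univariate quadratic with two strict local maximizers.
* **(P2)** If $I\in\operatorname{pattern}(A)$ and $d\ne0$ is supported in $I$ with $\mathbf 1^\top d=0$, then $d^\top Ad<0$. This holds because both $d$ and $-d$ are feasible directions.
* **(P3)** A solution supported in $V$ is also a solution for $A_V$. Hence $V$ contains at most $\gamma^{|V|}$ members of $\operatorname{pattern}(A)$.

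In a *random instance*, the entries $a_{ij}$ with $i\le j$ are independent with a common density $g$ of one of two kinds.

* **(G1)** $g$ is continuous on a compact interval and zero outside it. We put $\theta=0$.
* **(G2)** For some $\beta>2$ and $K\ge1$, we have $K^{-1}e^{-K|t|^\beta}\le g(t)\le Ke^{-|t|^\beta/K}$ for all $t$. We put $\theta=1/\beta$.

In both cases let $\kappa=\frac14-\frac\theta2>0$. The level of hardness is a real sequence $m=m(n)$ with
$$\frac{\log m}{\log\log n}\to\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\frac mn<1.\tag{2}$$
Thus $m\to\infty$ and $\log n=m^{o(1)}$. The event of interest is
$$\mathcal H=\{\,|ESS(A)|\ge\gamma^m\,\}.$$

### 1.3 Worst-case and average-case results; main theorems

Sperner's theorem gives $\gamma\le2$. The Moon–Moser graphs [15] give $\gamma\ge3^{1/3}$. This was raised to $30^{1/9}$ in [5] and to $15120^{1/24}>1.4933$ in [3]. Refinements that keep track of support sizes are in [2, 4].

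Random instances were studied by Kingman [12]. For uniform entries he showed that a given set of size $r$ supports a local maximizer with probability at most $1/r!$. Pittel [16] sharpened this and extended it to other densities. Kontogiannis and Spirakis [14] studied the supports of stable strategies in random games, and [7, 8, 9] show that global solutions are typically very sparse.

These results explain why a random instance is usually easy. For the probability of exponentially many solutions, Kingman's estimate gives the upper bound $\exp(-\Omega(n\log n))$. We know of no earlier work giving the true order of this probability, or the structure of the conditioned instance.

**Theorem 2.** *Assume (G1) or (G2), and (2). Then*
$$\log\mathbb P(\mathcal H)=-(\kappa+o(1))\,m^2\log m .$$

To describe the conditioned instance, put
$$\alpha_-=1-1/\gamma>0.33,\qquad\alpha_+=\min\{\gamma-1,\,1/\gamma\}\le\tfrac{\sqrt5-1}2<0.62 .$$

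**Theorem 3.** *Assume (G1) or (G2), and (2). For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for large $n$. Conditioned on $\mathcal H$, with probability at least $1-e^{-cm^2\log m}$ there is a set $V\subseteq[1:n]$ with these properties.*

*(a) We have $(1-\varepsilon)m\le|V|\le(1+\varepsilon)m$. At least $\gamma^{(1-\varepsilon)m}$ solutions are supported in $V$, and there are at most $\gamma^{(1+\varepsilon)m}$ solutions in total.*

*(b) Every $I\in\operatorname{pattern}(A)$ satisfies $|I\setminus V|\le\varepsilon m$.*

*(c) Some matrix of rank at most $m^{1-c}$ differs from $A_V$ by at most $m^{\theta-1/2+\varepsilon}$ in all but $\varepsilon m^2$ entries.*

*(d) All but a fraction $e^{-cm}$ of the sets $I\in\operatorname{pattern}(A)$ satisfy $\alpha_--\varepsilon\le|I|/m\le\alpha_++\varepsilon$.*

By (a), (P3) and Theorem 1, the *core* $A_V$ has $U_{|V|}^{1-O(\varepsilon)}$ solutions. On the exponential scale, it is a worst case of its order.

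**Corollary 4.** *Let the entries be uniform on $[0,1]$, and fix $b\in(1,\gamma)$. Then*
$$\lim_{n\to\infty}\frac{-\log\mathbb P(|ESS(A)|\ge b^n)}{n^2\log n}=\frac14\Big(\frac{\log b}{\log\gamma}\Big)^2 .$$

This is Theorem 2 with $m=n\log b/\log\gamma$. It shows that the worst-case constant $\gamma$ is determined by the frequency of instances with, say, $1.01^n$ solutions. At that level the core comprises between 1.4% and 2.5% of the variables.

The main difficulty is to obtain matching bounds without knowing $\gamma$ or the extremal matrices. We show that every instance with $\gamma^m$ solutions and entries of moderate size has nearly $m^2/2$ or more entries that a few rows predict accurately. Conversely, we show that fixing that many entries to that accuracy suffices to plant a nearly extremal instance.

The tools have known origins. The pivoting in Lemma 5 is the potential argument familiar from correlation rounding [1]. Theorem 6 adapts the container algorithm of Kleitman and Winston [13]. The planted instances are noisy versions of the product construction in [3, 5]. Upper tails caused by small cores are known for subgraph counts [10], and the factor $1/4$ also appears in the volume of the set of correlation matrices [11].

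The paper is organized as follows. Section 2 is deterministic and covers the pattern of an arbitrary instance by few structured sets. Section 3 proves the lower bound in Theorem 2. Section 4 proves the upper bound and Theorem 3.

## 2 Covering the pattern of an arbitrary instance

### 2.1 Predicting entries from a few rows

Let $L\subseteq[1:n]$ be nonempty and $o=\min L$. Define $B=(b_{ij})$ by
$$b_{ij}=-(e_i-e_o)^\top A(e_j-e_o)=a_{io}+a_{oj}-a_{oo}-a_{ij}.$$
With $B_L^+$ the Moore–Penrose inverse of $B_L$, put
$$\hat a^L_{ij}=a_{io}+a_{oj}-a_{oo}-B_{iL}B_L^+B_{Lj},\qquad r^L_{ij}=\hat a^L_{ij}-a_{ij}.$$
The symmetric matrix $\hat A^L=(\hat a^L_{ij})$ has rank at most $|L|+2$. It depends only on the rows of $A$ indexed by $L$.

**Lemma 5.** *Let $S$ be a nonempty subset of some $I\in\operatorname{pattern}(A)$. Let $D>0$ satisfy $|a_{ij}|\le D$ for all $i,j\in S$, and let $\ell\ge1$ be an integer. Then there is a nonempty $L\subseteq S$ with $|L|\le\ell$ such that*
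$$\sum_{i\in S}(r^L_{ij})^2\le\frac{16D^2|S|}{\ell}\qquad\text{for all }j\in S.\tag{3}$$

*Proof.* By (P2), $-A$ defines an inner product on the vectors supported in $S$ with coordinate sum zero. So there are points $v_i$, $i\in S$, in a Euclidean space with
$$\langle v_i-v_h,\,v_j-v_h\rangle=-(e_i-e_h)^\top A(e_j-e_h)\qquad(i,j,h\in S).$$
For nonempty $L\subseteq S$, let $u_i$ be $v_i$ minus its orthogonal projection onto the affine hull of $\{v_l:l\in L\}$. The Schur complement formula for Gram matrices gives
$$\langle u_i,u_j\rangle=b_{ij}-B_{iL}B_L^+B_{Lj}=r^L_{ij},\qquad\|u_i\|^2\le b_{ii}\le4D .$$

Start with any singleton $L\subseteq S$, and consider $\Phi=\sum_{i\in S}\|u_i\|^2\le4D|S|$. If (3) fails for some $j$, then $u_j\ne0$. Adding $j$ to $L$ decreases $\Phi$ by
$$\sum_{i\in S}\frac{\langle u_i,u_j\rangle^2}{\|u_j\|^2}>\frac{4D|S|}{\ell}.$$
As $\Phi\ge0$, at most $\ell-1$ such additions are possible. When they stop, (3) holds. □

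### 2.2 Flat sets

Fix $D,\tau>0$, an integer $\ell\ge1$ and $\eta\in(0,1)$. For nonempty $L$, let $G_L$ be the graph on $[1:n]$ that joins $i\ne j$ when $|r^L_{ij}|>\tau$. Its edges mark the badly predicted entries.

We call $C\subseteq[1:n]$ *flat* if there is a nonempty $L$ with $|L|\le\ell$ such that the subgraph of $G_L$ induced on $C$ has all degrees at most $\eta|C|$. The empty set is flat.

Let $W$ index the rows of $A$ that contain an entry of modulus greater than $D$, and put
$$\xi=\frac{16D^2}{\ell\tau^2}.$$
Lemma 5 has the following immediate consequence.

* **(P4)** Let $I\in\operatorname{pattern}(A)$ and $S\subseteq I\setminus W$. For some nonempty $L$ with $|L|\le\ell$, the subgraph of $G_L$ induced on $S$ has all degrees at most $\xi|S|$. In particular, $S$ is flat if $\xi\le\eta$.

Flatness of single supports would not give the sharp constant, since a support occupies only part of the core. We need flat sets that nearly contain many supports at once.

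**Theorem 6.** *Suppose that $|I\setminus W|\le s$ for all $I\in\operatorname{pattern}(A)$, and put*
$$\rho=|W|+(1+\xi s)(1+\eta^{-1}\log n).$$
*There is a family of at most $(n+1)^{\ell+\rho}$ sets of the form $C\cup R$, with $C$ flat and $|R|\le\rho$, such that every $I\in\operatorname{pattern}(A)$ lies in one of them.*

*Proof.* Given $I$, put $S=I\setminus W$ and choose $L$ as in (P4). Start with $C=[1:n]$. While some vertex of $C$ has more than $\eta|C|$ neighbours within $C$ in the graph $G_L$, take the smallest such vertex $v$ and do the following.

1. If $v\notin S$, delete $v$ from $C$.
2. If $v\in S$, delete $v$ and all its neighbours from $C$.

The final set $C$ is flat. Put $R=I\setminus C$, so that $I\subseteq C\cup R$.

A step of the second kind multiplies $|C|$ by less than $1-\eta$. Hence there are at most $1+\eta^{-1}\log n$ such steps. Each deletes at most $1+\xi s$ elements of $S$, while steps of the first kind delete none. Therefore $|R|\le\rho$.

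Every examined vertex $v$ is deleted, so it belongs to $S$ exactly when it belongs to $R\setminus W$. For the given matrix $A$, the whole procedure can thus be reconstructed from the pair $(L,R)$. This pair determines $C$, and there are at most $(n+1)^{\ell+\rho}$ such pairs. □

### 2.3 Support sizes in nearly extremal instances

The next lemma is needed only for Theorem 3(d). Bounds on the optimal support ratio were studied by Broom [4], and the duplication of strategies goes back to [6]. We include a short proof of the form we need.

**Lemma 7.** *For every $\varepsilon>0$ there is $c>0$ such that, for all $v$, every $A\in\mathcal S^v$ has at most $4\gamma^{(1-c)v}$ supports $I\in\operatorname{pattern}(A)$ with $|I|/v\notin[\alpha_--\varepsilon,\alpha_++\varepsilon]$.*

*Proof.* We establish three inequalities, with all sums over $I\in\operatorname{pattern}(A)$:
$$\sum_I z^{|I|}\le(1-z+z\gamma)^v\qquad(0<z<1),\tag{4}$$
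$$\sum_I z^{v-|I|}\le\gamma\,(1-z+z\gamma)^v\qquad(0<z<1),\tag{5}$$
$$\sum_I z^{|I|}\le\gamma^v\big(1+(z-1)(\gamma-1)\big)^v\qquad(1<z<2).\tag{6}$$

Let $T$ contain each index independently with probability $z$. By (P3), at most $\gamma^{|T|}$ supports lie in $T$. Taking expectations gives (4).

Inequality (5) follows in the same way once we show that at most $\gamma^{|T|+1}$ supports contain $J=[1:v]\setminus T$. We may assume that $J$ is nonempty and lies in some support. By (P2), for fixed $x_T$ the objective is strictly concave in $x_J$ on the hyperplane $\mathbf 1^\top x=1$. Maximizing over $x_J$ without sign constraints gives a quadratic polynomial $\varphi(x_T)$, and the maximizer depends affinely on $x_T$. Distinct solutions with $x_J>0$ therefore give distinct strict local maximizers of $\varphi$ on $\mathbb R^T_+$. Enclose these in a large simplex $\{x_T\ge0:\mathbf 1^\top x_T\le\Lambda\}$. In barycentric coordinates this is an StQP of order $|T|+1$, so Theorem 1 applies.

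For (6), split a variable as $x_i=x_i'+x_i''$ and subtract $x_i'x_i''$ from the objective. A solution with $x_i>0$ yields two solutions of the new StQP, and a solution with $x_i=0$ yields one. Splitting all variables in a set $T$ gives $\sum_I2^{|I\cap T|}\le\gamma^{v+|T|}$. Now average over $T$, including each index independently with probability $z-1$.

By (4), the number of supports with $|I|\le\alpha v$ is at most $[z^{-\alpha}(1-z+z\gamma)]^v$. At $z=1$ the bracket equals $\gamma$ and has logarithmic derivative $\alpha_--\alpha$. For $\alpha=\alpha_--\varepsilon$, it is therefore less than $\gamma$ when $z$ is slightly below $1$. The same argument with (5) handles $|I|\ge(1/\gamma+\varepsilon)v$. With (6) and $z$ slightly above $1$, it handles $|I|\ge(\gamma-1+\varepsilon)v$. □

## 3 Planting a nearly extremal instance

### 3.1 Regular supports

Let $M$ be symmetric and $S$ a nonempty index set with $M_S$ positive definite. The *associated vector* $y$ is given by $y_S=M_S^{-1}\mathbf 1$ and $y_j=0$ for $j\notin S$. We call $S$ *regular* for $M$ if, in addition,
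$$y_S>0\qquad\text{and}\qquad(My)_j>1\quad\text{for all }j\notin S .$$

**Lemma 8.** *(a) If $S$ is regular for $M$, then $y/\mathbf 1^\top y\in ESS(aE-hM)$ for all $a\in\mathbb R$ and $h>0$.*

*(b) For every $p$ there is $M\in\mathcal S^p$ with at least $U_p$ regular sets.*

*Proof.* (a) Put $Y=\mathbf 1^\top y$ and $x=y/Y$. If $x+d$ lies in the simplex, then $d_j\ge0$ for $j\notin S$, and
$$(x+d)^\top M(x+d)-x^\top Mx=\frac2Y\sum_{j\notin S}\big((My)_j-1\big)d_j+d_S^\top M_Sd_S+O\Big(\|d\|\sum_{j\notin S}d_j\Big).$$
This is positive for small $d\ne0$.

(b) Take $A\in\mathcal S^p$ with $U_p$ solutions, and choose $a$ so that $M_0=aE-A$ has positive entries. Surround the solutions by disjoint closed balls, so small that each centre is the unique minimizer of $x^\top M_0x$ on the intersection of its ball with $\Delta^p$. For all $M$ near $M_0$, the entries of $M$ are positive and each ball contains a local minimizer of $x^\top Mx$ on $\Delta^p$.

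Choose such an $M$ for which every $M_S$ is nonsingular and $M_{jS}M_S^{-1}\mathbf 1\ne1$ whenever $j\notin S$. These requirements exclude only the zeros of finitely many polynomials. The polynomials are nonzero, as the identity matrix shows.

Let $x$ be one of the local minimizers. Put $S=I(x)$ and $y=x/(x^\top Mx)$. The first-order conditions give $M_Sy_S=\mathbf 1$ and $(My)_j\ge1$ for $j\notin S$, and the choice of $M$ makes these inequalities strict. The second-order conditions say that $M_S$ is positive semidefinite on $\mathbf 1^\perp$. The vector $y_S$ is $M_S$-orthogonal to $\mathbf 1^\perp$ and has $y_S^\top M_Sy_S>0$. Hence $M_S$ is positive semidefinite, and so positive definite. Thus $S$ is regular. Since $S$ determines $x$, we obtain $U_p$ different regular sets. □

### 3.2 Robustness of products

A product of many copies of $M$ tolerates random couplings of size almost $k^{-1/2}$, where $k$ is the number of copies. Put
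$$\sigma=\frac1{\sqrt k\,\log k}.$$

**Lemma 9.** *For every $M\in\mathcal S^p$ there are $\nu,\mu\in(0,1)$ with the following property. Suppose that*

* *$N=\operatorname{Diag}(M_1,\dots,M_k)$, where each $M_t\in\mathcal S^p$ differs entrywise from $M$ by at most $\nu$;*
* *$Z\in\mathcal S^{pk}$ has zero diagonal blocks, and its remaining entries above the diagonal are independent, centred and bounded in modulus by $\sigma$;*
* *$S$ meets each block in a regular set of $M$.*

*Then, with probability $1-o(1)$ as $k\to\infty$, the set $S$ is regular for $N+Z$, and its associated vector satisfies $\mu/2\le y_i\le2/\mu$ for all $i\in S$. The $o(1)$ term depends only on $M$ and $k$.*

*Proof.* By continuity we can choose $\nu$ and $\mu$, depending only on $M$, so that $N_S$ has smallest eigenvalue at least $\mu$ and the vector $y^0$ associated with $N$ and $S$ satisfies
$$\mu\le y^0_i\le1/\mu\quad(i\in S),\qquad(Ny^0)_j\ge1+\mu\quad(j\notin S).\tag{7}$$

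A symmetric matrix of order $v$ with independent centred entries bounded by $\sigma$ has norm at most $C_0\sigma\sqrt v$ with probability at least $1-4e^{-v}$, where $C_0$ is an absolute constant [17, Cor. 4.4.8]. So with probability $1-o(1)$,
$$\|Z\|\le\zeta:=C_0\sqrt p/\log k.\tag{8}$$
Take $k$ so large that $\zeta\le\mu/2$. Under (8), the matrix $(N+Z)_S$ has smallest eigenvalue at least $\mu/2$. Let $y$ be its associated vector and put $\omega=\|Zy\|_\infty$. We have $N_S(y-y^0)_S=-(Zy)_S$, and $N_S$ is block diagonal with blocks of order at most $p$. Hence
$$\|y-y^0\|_\infty\le\sqrt p\,\omega/\mu.\tag{9}$$
Each row of $N$ has at most $p$ nonzero entries, and they are bounded. By (7) and (9), it therefore suffices to prove $\omega=o(1)$.

Let $z_i$ be the $i$th column of $Z$. Let $Z^i=Z-e_iz_i^\top-z_ie_i^\top$, which is $Z$ with its $i$th row and column set to zero. If $\|Z^i\|\le\mu/2$, let $y^i$ be the vector associated with $N+Z^i$ and $S$. Otherwise put $y^i=0$. Then $y^i$ is independent of $z_i$, and $\|y^i\|^2\le4pk/\mu^2$. With $t=(\log k)^{-1/4}$, Hoeffding's inequality gives
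$$\mathbb P\big(|z_i^\top y^i|>t\big)\le2\exp\Big(-\frac{\mu^2(\log k)^{3/2}}{8p}\Big)=o(1/k).$$
So with probability $1-o(1)$, both (8) and $\max_i|z_i^\top y^i|\le t$ hold.

On this event $\|Z^i\|\le\zeta$ and $\|z_i\|\le\zeta$. From
$$(N+Z^i)_S\,(y-y^i)_S=-\big(e_i\,z_i^\top y+z_i\,y_i\big)_S$$
we obtain $\|y-y^i\|\le(2/\mu)(\omega+\zeta\|y\|_\infty)$. Also $|(Zy)_i|\le t+\zeta\|y-y^i\|$. Using (7) and (9) to bound $\|y\|_\infty$, we get
$$\omega\le t+\frac{2\zeta}\mu\Big(\omega+\frac{\zeta(1+\sqrt p\,\omega)}\mu\Big).$$
Since $t,\zeta\to0$, this implies $\omega=o(1)$. □

### 3.3 The lower bound

**Proposition 10.** *Assume (G1) or (G2), and (2). Then $\log\mathbb P(\mathcal H)\ge-(\kappa+o(1))m^2\log m$.*

*Proof.* Fix $\varepsilon>0$ with $(1+\varepsilon)\limsup m/n<1$. By Theorem 1 there is $p$ with $U_p\ge\gamma^{p/(1+\varepsilon)}$. Take $M\in\mathcal S^p$ from Lemma 8(b), and $\nu,\mu$ from Lemma 9. Let $k$ be the least integer with $U_p^k\ge2\gamma^m$. Then $k=\Theta(m)$, and for large $n$,
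$$pk\le(1+\varepsilon)m+O(1)\le n .$$
Put $V=[1:pk]$ and $N^0=\operatorname{Diag}(M,\dots,M)\in\mathcal S^{pk}$.

*The planting event.* Let $\bar a$ be the mean of $g$. Choose $a_*>\bar a$ such that $g$ is bounded away from zero on an open interval around $a_*$. Under (G1), let $h>0$ be a constant so small that this interval contains all points within distance $h(\max_{i,j}|M_{ij}|+\nu)$ of $a_*$. Under (G2), let $h=m^\theta$.

Let $\mathcal P$ be the event that, for all $i,j\in V$,
$$|a_{ij}-a_*+hN^0_{ij}|\le\begin{cases}h\nu/2&\text{if $i,j$ lie in the same block,}\\ h\sigma/2&\text{otherwise.}\end{cases}$$
There are $O(m)$ conditions of the first kind. Under (G1) each has probability bounded away from zero. Under (G2) each has probability at least $e^{-O(h^\beta)}=e^{-O(m)}$.

There are at most $(pk)^2/2$ independent conditions of the second kind. Since $h\sigma\to0$, each has probability $\Omega(h\sigma)=m^{-2\kappa-o(1)}$. Hence
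$$\log\mathbb P(\mathcal P)\ge-\big((1+\varepsilon)^2\kappa+o(1)\big)m^2\log m.\tag{10}$$

*Solutions inside $V$.* Condition on $\mathcal P$ and on the entries in the diagonal blocks. The other entries of $A_V$ above the diagonal remain i.i.d. Their mean $a'$ satisfies $|a'-a_*|\le h\sigma/2$. For large $n$ we can therefore write
$$A_V=a'E-h(N+Z),$$
with $N$ and $Z$ as in Lemma 9. Let $S$ meet each block in a regular set of $M$; there are at least $U_p^k$ such sets. With probability $1-o(1)$, the set $S$ is regular for $N+Z$, and its associated vector $y$ has $Y=\mathbf 1^\top y=\Theta(m)$. In that case $x=y/Y$ has $\|x\|^2=O(1/m)$.

*Variables outside $V$.* Extend $x$ and $y$ by zeros. For $j\notin V$, the entries $a_{ji}$ with $i\in V$ are independent of $A_V$. They are i.i.d. and sub-Gaussian with mean $\bar a$. Hoeffding's inequality for sub-Gaussian sums [17, Thm. 2.6.3] gives
$$\mathbb P\Big((Ax)_j>\frac{\bar a+a_*}2\ \Big|\ A_V\Big)\le e^{-\Omega(m)}.$$
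Now $\log n=o(m)$ and $a'-h/Y\to a_*$. So with probability $1-o(1)$ we have $(Ax)_j<a'-h/Y$ for all $j\notin V$. Equivalently, $(M'y)_j>1$ for the $n\times n$ matrix $M'=(a'E-A)/h$. Then $S$ is regular for $M'$, and $S\in\operatorname{pattern}(A)$ by Lemma 8(a).

*Counting.* Each of the sets $S$ fails to lie in the pattern with conditional probability $o(1)$, uniformly in $S$. By Markov's inequality, at least half of them lie in it with probability $1-o(1)$. Since $U_p^k\ge2\gamma^m$, this gives $\mathbb P(\mathcal H\mid\mathcal P)=1-o(1)$. Combine this with (10) and let $\varepsilon\to0$. □

## 4 Frequency and structure of hard instances

### 4.1 Large flat sets are unlikely

Throughout this section we assume (G1) or (G2), and (2). Fix $\delta\in(0,\kappa)$ and choose the parameters of Subsection 2.2 as
$$D=m^{\theta+\delta},\qquad\ell=\lceil m^{1-\delta}\rceil,\qquad\tau=m^{\theta-1/2+2\delta}=m^{-2(\kappa-\delta)},\qquad\eta=m^{-\delta/2}.$$
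Then $\xi\le16m^{-\delta}$, so $\xi\le\eta$ for large $n$.

Fix also $\lambda\in(0,4]$. We call $A$ *tame* if $|W|\le2m^{1-\delta}$ and
$$|C_1|^2+|C_2|^2<\lambda m^2\qquad\text{for all disjoint flat sets }C_1,C_2.\tag{11}$$
Taking $C_2=\emptyset$ shows that every flat set of a tame matrix has fewer than $\sqrt\lambda\,m$ elements.

**Lemma 11.** *The probability that $A$ is not tame is at most $\exp\big(-(\lambda(\kappa-\delta)-o(1))\,m^2\log m\big)$.*

*Proof.* Under (G1), $W$ is empty for large $n$. Under (G2), an entry exceeds $D$ in modulus with probability $e^{-\Omega(D^\beta)}\le e^{-\Omega(m^{1+2\delta})}$. If $|W|>2m^{1-\delta}$, then at least $\ell$ entries on or above the diagonal do so. This has probability at most
$$\big(n^2e^{-\Omega(m^{1+2\delta})}\big)^\ell=e^{-\Omega(m^{2+\delta})},$$
which is negligible.

For (11), fix disjoint sets $C_1,C_2$ with $Q:=|C_1|^2+|C_2|^2\ge\lambda m^2$. Fix also nonempty sets $L_1,L_2$ of size at most $\ell$. We bound the probability that $L_t$ witnesses the flatness of $C_t$ for both $t=1,2$. All error terms below are uniform in these choices.

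Condition on the rows indexed by $L=L_1\cup L_2$. This fixes $\hat A^{L_1}$ and $\hat A^{L_2}$. Consider the pairs $i<j$ that lie within $C_1\setminus L$ or within $C_2\setminus L$. Their number is at most $Q/2$ and at least
$$Q/2-O(\ell\sqrt Q)=(1-o(1))\,Q/2 .$$
Their entries are still independent with density $g$. Each lies within $\tau$ of its prediction with probability at most $2\tau\sup g$.

Flatness allows at most $\eta Q/2$ of these entries to miss their predictions. Summing over the possible sets of misses bounds the probability by
$$2^{Q/2}\,(2\tau\sup g)^{(1-o(1))Q/2}=\exp\big(-(\kappa-\delta-o(1))\,Q\log m\big).$$

For given $|C_1|$ and $|C_2|$, the number of choices of the four sets is at most $(n+1)^{\sqrt{2Q}+2\ell}$. This is $e^{o(Q)}$, because $\log n=o(m)$. There are at most $(n+1)^2$ pairs of sizes, so a union bound completes the proof. □

**Lemma 12.** *If $A$ is tame and $n$ is large, there is a family of $e^{o(m)}$ sets $C\cup R$, with $C$ flat, $|C|<\sqrt\lambda\,m$ and $|R|=o(m)$, such that every $I\in\operatorname{pattern}(A)$ lies in one of them. In particular,*
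$$|ESS(A)|\le\gamma^{(\sqrt\lambda+o(1))m}.\tag{12}$$
*The error terms do not depend on $A$.*

*Proof.* By (P4), each set $I\setminus W$ is flat, so it has fewer than $2m$ elements. Apply Theorem 6 with $s=2m$. We have
$$\rho\le2m^{1-\delta}+(1+32m^{1-\delta})(1+m^{\delta/2}\log n)=m^{1-\delta/2+o(1)}.$$
Hence $\rho=o(m)$ and $(\ell+\rho)\log(n+1)=o(m)$. Inequality (12) follows from (P1) and (P3). □

### 4.2 Proofs of the main theorems

*Proof of Theorem 2.* Let $\lambda<1$. By (12), for large $n$ no tame matrix belongs to $\mathcal H$. Lemma 11 then gives
$$\limsup_{n\to\infty}\frac{\log\mathbb P(\mathcal H)}{m^2\log m}\le-\lambda(\kappa-\delta).$$
Let $\lambda\uparrow1$ and $\delta\downarrow0$. Proposition 10 supplies the matching lower bound. □

*Proof of Theorem 3.* Let $c_1$ be the constant of Lemma 7 for $\varepsilon/2$. Choose $\lambda$ such that
$$1<\lambda<1+\varepsilon^2/16,\qquad(1-c_1)\lambda<1,\qquad\lambda\limsup m/n<1 .$$
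Then choose $\delta<\min\{\kappa,\varepsilon/2\}$ so small that $\lambda(\kappa-\delta)>\kappa$. By Lemma 11 and Proposition 10,
$$\mathbb P(A\text{ is not tame}\mid\mathcal H)\le e^{-\Omega(m^2\log m)}.$$
It remains to verify (a)–(d) for a tame matrix in $\mathcal H$, when $n$ is large.

(a) One of the sets $V=C\cup R$ of Lemma 12 contains at least $\gamma^me^{-o(m)}$ supports. By (P3), $|V|\ge(1-o(1))m$, and hence $|C|\ge(1-o(1))m$. Also $|V|\le(\sqrt\lambda+o(1))m$. The bound on the total number of solutions follows from (12).

(b) Let $I\in\operatorname{pattern}(A)$. The set $C_2=I\setminus(C\cup W)$ is disjoint from $C$, and it is flat by (P4). By (11),
$$|C_2|^2<\lambda m^2-|C|^2\le(\varepsilon^2/16+o(1))\,m^2 .$$
Thus $|I\setminus V|\le|C_2|+|W|\le\varepsilon m$.

(c) Let $L$ witness the flatness of $C$. The matrix $(\hat A^L)_V$ has rank at most $\ell+2\le m^{1-\delta/2}$. It differs from $A_V$ by more than $\tau$ in at most
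$$|V|+2|R||V|+\eta|C|^2=o(m^2)$$
entries. Finally, $\tau\le m^{\theta-1/2+\varepsilon}$.

(d) Enlarge each set of Lemma 12 to exactly $v=\lceil\lambda m\rceil\le n$ elements, and apply Lemma 7 to the corresponding principal submatrix. By (P3), the total number of supports with $|I|/v\notin[\alpha_--\varepsilon/2,\alpha_++\varepsilon/2]$ is at most
$$e^{o(m)}\gamma^{(1-c_1)v}\le e^{-\Omega(m)}\gamma^m\le e^{-\Omega(m)}|ESS(A)|.$$
Since $1\le v/m\le1+\varepsilon/16$, every other support satisfies $\alpha_--\varepsilon\le|I|/m\le\alpha_++\varepsilon$. □

## 5 Conclusion

For random StQPs satisfying (G1) or (G2), and at the levels of hardness in (2), the frequency of hard instances is governed by the worst-case constant $\gamma$. To leading order, the cost of hardness is the number of entries that must be tuned. A random instance therefore produces the required solutions with as few variables as possible, which forces a nearly extremal core. Theorem 3(d) also bounds the support sizes in typical hard instances, a matter explored experimentally in [3].

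The value of $\gamma$ remains open. Corollary 4 turns it into a question about the volume of the set of mildly hard instances. The Gaussian case $\beta=2$ is also open. There $\kappa$ vanishes, and our argument does not decide whether the core is extremal.
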